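# Fixed Points of Differential Dynamic Programming in Weakly Coupled Dynamic Games: A Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The stagewise Newton method and differential dynamic programming (DDP) for dynamic games solve quadratic models until the trajectory stops changing. Their fixed points are used as a tractable substitute for Nash equilibria. We show that these fixed points can be exponentially harder to find than the equilibria themselves.

We consider games with linear dynamics whose cost Hessians are Lipschitz and within a small distance $\delta$ of the identity. Complexity is governed by a number $\kappa$, which weights the variation of the Hessians by the players' first-order effects on each other. For $\kappa<1$ and small $\delta$, both methods converge globally at rate $\kappa+O(\delta)$, and no deterministic algorithm has a dimension-independent rate better than $\kappa$. For every $\kappa>1$ and all small $\delta$, reaching a fixed accuracy is PPAD-hard and requires a number of queries exponential in the input dimension. The lower bounds hold for two-player, three-stage games whose open-loop and feedback Nash equilibria are unique and both play zero.

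## 1 Introduction

This paper concerns finite-horizon, unconstrained, non-zero-sum dynamic games with full state information. Di and Lamperski [1] extended the stagewise Newton method and DDP to these games, with iterations whose cost is linear in the horizon. They stated that both methods converge locally and quadratically, and they recommended regularization for convergence from arbitrary starting points. We ask what convergence guarantee is possible, for these methods or for any other method that seeks the same fixed points.

### 1.1 Methods Overview

Nash equilibria are hard to compute in general, so hardness over all games would say little about DDP. We therefore restrict attention to well-conditioned convex games, and we prove the lower bounds on games whose exact equilibria are known in advance.

The backward pass of DDP replaces every policy by an affine one. Discarding the curvature of the last policy gives the preceding stage a wrong gain. One stage earlier, each player optimizes against a reaction that the opponent would never have. We show that a small change of variables in the last input can turn this error into a prescribed static game, without changing the true value functions.

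### 1.2 Our Contribution

All theorems assume linear dynamics and Lipschitz cost Hessians within a sufficiently small $\delta$ of the identity. The parameter $\kappa$ is defined in (2).

1. For $\kappa<1$, both methods converge from every starting point at rate $\kappa+O(\delta)$, uniformly in the horizon and dimension (Theorem 1).
2. For $\kappa<1$, no deterministic algorithm has a dimension-independent rate below $\kappa$, even with higher derivatives (Theorem 2).
3. For every $\kappa>1$, finding a fixed point to accuracy $c\delta$ is PPAD-hard and takes $2^{\Omega(d)}$ randomized queries. Here $d$ is the input dimension and $c$ depends only on $\kappa$ (Theorem 3).

The quadratic convergence stated in [1, Theorem 1] needs an additional hypothesis. Its proof [1, Appendix A.3] uses that each cost is stationary in *all* players' inputs at the equilibrium. Theorem 1 recovers quadratic convergence in that case, and Section 8 gives a counterexample without it.

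### 1.3 Paper Outline

Section 2 reviews earlier work and Section 3 states the problem. Section 4 analyzes one iteration, and Section 5 constructs the hard games. The main theorems are in Section 6. Sections 7–9 give consequences for implementations, an example and conclusions. The appendix contains the remaining proofs.

## 2 Literature Survey

In optimal control, DDP and the stagewise Newton method converge locally at a quadratic rate [2, 3]. Extensions to games include [1] and the iterative linear-quadratic method of [4]. With linear dynamics and full cost Hessians, these methods have the same fixed points. Open-loop and feedback equilibria generally differ [5], but that does not explain our lower bounds, since their trajectories coincide in our hard games.

The closest work is by Laine, Fridovich-Keil, Chiu and Tomlin [6]. They observe that exact feedback equilibrium conditions involve derivatives whose order grows with the horizon. For tractability they discard policy curvature, and they call the resulting solutions quasi-Nash equilibria. Without constraints and with linear dynamics, these are the fixed points studied here. They also note that the error first enters the equilibrium conditions at the third stage from the end, which is the effect we use.

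Li et al. [7] prove convergence for a Stackelberg analogue under additional regularity conditions. We know of no earlier result showing that quasi-equilibria are harder to compute than exact ones. Hardness results such as [8] concern the equilibria themselves.

Several of our techniques come from other areas:

- The role of $\kappa$ resembles that of residual times curvature in the Gauss–Newton method [9].
- Theorem 2 uses the resisting oracles and chain functions of [10, 11]. Related bounds for general contractions are in [12].
- Theorem 3 uses the tube construction of Hirsch, Papadimitriou and Vavasis [13], together with Rubinstein's use of error-correcting codes for constant Euclidean accuracy [14]. Those constructions give Lipschitz maps. We need dimension-independent bounds on three derivatives, so we build a smooth version.

## 3 Dynamic Game Problem Formulation

### 3.1 Problem Formulation

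**Problem 1 (Dynamic game).** Player $n\in\{1,\dots,N\}$ chooses inputs $u_{n,k}$ to minimize

$$
J_n=\sum_{k=0}^{T}c_{n,k}(x_k,u_{:,k}),\qquad x_{k+1}=A_kx_k+B_ku_{:,k},\qquad x_0\text{ fixed}. \tag{1}
$$

The stage costs are $C^2$. We eliminate the states and write $J_n(u)$. The vector $u$ has one block $u_i$ for each pair $i=(n,k)$. Its owner is $n(i)$, and $j\succ i$ means that $j$ belongs to a strictly later stage than $i$.

We write $|\cdot|$ for the Euclidean norm and its operator norms. For block vectors and block matrices, put

$$
\|u\|=\max_i|u_i|,\qquad \|X\|=\max\Big\{\max_i\sum_j|X_{ij}|,\ \max_j\sum_i|X_{ij}|\Big\}.
$$

The matrix norm is submultiplicative, is invariant under transposition, and does not increase when blocks are set to zero. Also $|X|\le\|X\|$ and $\|Xu\|\le\|X\|\|u\|$.

### 3.2 Equilibria and Fixed Points

An *open-loop Nash equilibrium* (OLNE) is an input sequence that no player can improve by changing only its own blocks. It satisfies $\mathcal J(u)=0$, where $\mathcal J_i=\nabla_{u_i}J_{n(i)}$. A *feedback Nash equilibrium* (FNE) is a profile of state feedback policies that is a Nash equilibrium from every stage and state.

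With linear dynamics, the two methods of [1] coincide. They expand the costs to second order at $u$, compute the FNE of this model by a backward pass, and apply it from $x_0$. We denote the resulting input sequence by $\mathcal D(u)$.

**Problem 2 (Fixed point).** Find an *$\epsilon$-fixed point*, that is, a $u$ with $\|\mathcal D(u)-u\|\le\epsilon$.

A *query* names a point $u$. Its answer may be any function of the germs of $J_1,\dots,J_N$ at $u$, such as all derivatives that exist there. Computation between queries is unrestricted.

### 3.3 Convergence Conditions

**Assumption 1 (Weak coupling).** For all $n$ and $u$, the matrix $E_n(u)=\nabla^2J_n(u)-I$ satisfies $\|E_n(u)\|\le\delta$, where $0<\delta\le 1/(20N)$.

Every $J_n$ is then strongly convex, and $u\mapsto u-\mathcal J(u)$ is a $\delta$-contraction. Hence there is a unique OLNE $u^\star$, and gradient steps converge to it at rate $\delta$.

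Put $\psi_n=\nabla J_n(u^\star)$. The blocks of $\psi_n$ owned by player $n$ vanish. The other blocks are the *externalities* on that player.

**Assumption 2 (Smoothness).** For all $n$, we have $\|\psi_n\|\le L$ and $\|E_n(u)-E_n(u')\|\le L\|u-u'\|$ for all $u,u'$.

These assumptions imply Assumptions 1–3 of [1].

Let $M_{ji}$ be the least Lipschitz constant of the block $\partial\mathcal J_j/\partial u_i$, with $\|\cdot\|$ on the inputs and $|\cdot|$ on the block. The class $\mathcal G(\delta,L,\kappa)$ consists of the games that satisfy Assumptions 1 and 2 and

$$
\max_i\sum_{j\succ i}M_{ji}\,|\psi_{n(i),j}|\le\kappa. \tag{2}
$$

The lower bounds use the subclass $\mathcal G_0^d(\delta,L,\kappa)$ in which:

- there are two players and three stages;
- each player's first input lies in $\mathbb R^d$, and the later inputs are scalar;
- $u^\star=0$, and there is a unique FNE, which also generates the input sequence $0$.

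## 4 The Stagewise Newton and DDP Step

In this section, implied constants depend only on $N$ and $L$.

### 4.1 Overview

Let $P_n$ project onto player $n$'s blocks. Let $\mathcal L$ keep the blocks $(j,i)$ of a matrix with $j\succ i$ and set the others to zero. The first lemma is proved in Appendix A.1.

**Lemma 1.** *For each $u$ there is a unique $X=\mathcal L(X)$ with $\|X\|\le2N\delta$ such that*

$$
R=I+X,\qquad W=\sum_nP_nR^\top\nabla^2J_n(u)
$$

*satisfy $\mathcal L(WR)=0$. Both $\|W-I\|$ and $\|WR-I\|$ are at most $6N\delta$. As functions of $u$, the matrix $X$ is $O(1)$-Lipschitz and $X+\mathcal L(\partial\mathcal J/\partial u)$ is $O(\delta)$-Lipschitz.*

**Lemma 2.** *The backward pass is well defined. The block column $R_i$ is the response of the input sequence to a change in $u_i$ when later stages follow the model's policies. Moreover,*

$$
\mathcal D(u)=u-W^{-1}\mathcal F(u),\qquad \mathcal F_i(u)=R_i^\top\nabla J_{n(i)}(u). \tag{3}
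$$

Thus the step resembles a Newton step for $\mathcal F=0$, with the variation of $R$ omitted. The next lemma, proved in Appendix A.2, measures the effect of this omission.

**Lemma 3.** *There is $C_1=C_1(N,L)$ such that every game in $\mathcal G(\delta,L,\kappa)$ satisfies*

$$
\|\mathcal D(u)-u^\star\|\le C_1\delta\,(1+\|u-u^\star\|). \tag{4}
$$

*If $C_1\delta\le1/4$, then $\mathcal D$ is $(\kappa+O(\delta))$-Lipschitz on the ball $\mathcal B=\{u:\|u-u^\star\|\le4C_1\delta\}$. If all $\psi_n=0$, then $\|\mathcal D(u)-u^\star\|=O(\|u-u^\star\|^2)$.*

### 4.2 Details of the Backward Pass

*Proof of Lemma 2.* Since the dynamics are linear, player $n$'s model cost is the second-order Taylor polynomial of $J_n$ in the increment $\Delta u$. We use backward induction on the following claim: given the increments through stage $k$, the later policies produce the unique continuation with $(\mathcal F+W\Delta u)_j=0$ for all blocks $j$ after stage $k$.

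The claim is empty for $k=T$. Assume it for $k$, and let $i$ be a block of stage $k$. Through stage $k$, the column $R_i$ is the identity in block $i$ and zero elsewhere. Since $(WR_i)_j=0$ for $j\succ i$, uniqueness shows that $R_i$ is the response to block $i$.

The first-order condition for this block in the stage game is therefore

$$
0=R_i^\top\big(\nabla J_{n(i)}+\nabla^2J_{n(i)}\Delta u\big)=(\mathcal F+W\Delta u)_i.
$$

It is sufficient because $R_i^\top\nabla^2J_{n(i)}R_i$ is positive definite. The coefficient matrix of the stage's conditions is the corresponding diagonal submatrix of $WR$, which is invertible because $\|WR-I\|<1$. This completes the induction and gives $\mathcal F+W\Delta u=0$. ∎

## 5 Games with Known Equilibria and Hard Fixed Points

### 5.1 Construction Overview

Fix two compactly supported $C^4$ piecewise polynomials with rational coefficients and breakpoints:

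- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.
- $S$ is odd, is nonnegative on $[0,\infty)$, satisfies $|S'|\le1$, and equals the identity on $[-1,1]$.

For $0<\theta\le1$, put $S_\theta(t)=S(\theta t)/\theta$. Then $S_\theta''=O(\theta)$.

Player $n\in\{1,2\}$, whose opponent we denote by $m$, chooses $a_n\in\mathbb R^d$, then $b_n\in\mathbb R$, then $v_n\in\mathbb R$. The states are $x_0=0$, $x_1=(a,0)$ and $x_2=(a,b)$. All costs are paid at the last stage:

$$
J_n=\tfrac12\big(|a|^2+|b|^2+|e|^2\big)+b_m+e_m,\qquad e_n=v_n-g_n, \tag{5}
$$

$$
g_n=r^3\,\chi(v_n/\sqrt r)\,G_n(a/r,\,b_m/r).
$$

Here $r>0$ is small. We call the functions $G_n(\alpha,\beta)$ *$(\Lambda,\mu)$-admissible* if:

- they are $C^3$ and odd in $\beta$, with derivatives of orders $0$ to $3$ bounded by $\Lambda$;
- $H_n(\alpha):=\partial_\beta G_n(\alpha,0)$ vanishes at $\alpha=0$;
- $\nabla_{\alpha_n}\partial_\beta G_n$ is $\mu$-Lipschitz for the norm $\max\{|\alpha_1|,|\alpha_2|,|\beta|\}$.

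In the next two lemmas, $G_1,G_2$ are admissible and $r\le r_0$. The positive constants $r_0$ and $C$ depend only on $\Lambda$. Lemma 4 is proved in Appendix A.3.

**Lemma 4.** *The game (5) belongs to $\mathcal G_0^d(Cr,\,C,\,\mu+C\sqrt r)$.*

The fixed points are determined by the vector field

$$
\xi_n(\alpha)=\alpha_n+\nabla_{\alpha_n}H_n(\alpha),\qquad n=1,2. \tag{6}
$$

Its zeros are the stationary points of a static game with costs $\frac12|\alpha_n|^2+H_n(\alpha)$.

**Lemma 5.** *The fixed points of $\mathcal D$ are exactly the points $(a,b,v)=(r\alpha,0,0)$ with $\xi(\alpha)=0$. For $\epsilon\le1$, every $\epsilon$-fixed point satisfies $\|\xi(a/r)\|\le C\epsilon/r$.*

We will encode the problem End-of-Line in $\xi$. An instance is a loopless directed graph on $\{0,1\}^\ell$ with in-degrees and out-degrees at most one. The vertex $0$ has a successor and no predecessor. The task is to find an *end*, meaning another vertex incident to exactly one edge. A graph query returns the predecessor and successor of a vertex. When these are given by circuits, the problem is PPAD-complete [15].

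The following lemma is proved in Appendix A.4.

**Lemma 6.** *There are absolute constants $\rho\in(0,1/100]$ and $C_2$ such that, for each End-of-Line instance and each $d\ge C_2\ell$, some $C^3$ map $\Phi:\mathbb R^d\to\mathbb R^d$ has these properties:*

*(a) $|\Phi|\le4$, and its first three derivatives are bounded by $C_2$.*

*(b) Its germ at any point is determined by at most six graph queries.*

*(c) From any $x$ with $|x-\Phi(x)|<\rho/5$, an end can be found with at most six graph queries.*

*Given the circuits, the recovery in (c) takes polynomial time. So does evaluation of $\Phi$ and these derivatives to any requested number of bits.*

### 5.2 Details of the Fixed Points

*Proof of Lemma 5.* First expand at $u=(a,0,0)$, and put $h_n(a)=r^2H_n(a/r)$. Since $G_n$ is odd in $\beta$, the second-order expansion of $g_n$ is $b_m(h_n+\nabla h_n^\top\Delta a)$. With $\hat e_n=v_n-h_nb_m$, player $n$'s model cost is

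$$
\tfrac12\big(|a+\Delta a|^2+|b|^2+|\hat e|^2\big)+b_m+\hat e_m-b_n\nabla h_m^\top\Delta a. \tag{7}
$$

The last stage gives $\hat e=0$, and the middle stage gives $b_n=\nabla h_m^\top\Delta a$. Evaluating the linear part of (7) along these responses yields

$$
\mathcal F(a,0,0)=\big(r\xi(a/r),\,0,\,0\big). \tag{8}
$$

Now let $u=(a,b,v)$ be an $\epsilon$-fixed point. For small $r$, (4) gives $\|u\|\le2$, and (3) gives $\|\mathcal F(u)\|\le2\epsilon$. By Lemma 1, $\mathcal F$ is $O(1)$-Lipschitz on the ball of radius $2$.

At the last stage, $\mathcal F_{v_n}=e_n\,\partial e_n/\partial v_n$, and $\partial e_n/\partial v_n\ge1/2$ for small $r$. Hence $|e|=O(\epsilon)$. Changing $v$ by $O(\epsilon)$ gives a point $u'$ with $e=0$. Its last inputs are $O(r^3)$, so $\|u'\|\le2$ and $\|\mathcal F(u')\|=O(\epsilon)$.

At $u'$, the linearized last-stage conditions say that the differential of $e$ vanishes. The response to $b_n$ therefore keeps $a$, $b_m$ and $e$ constant to first order. By (5), $\mathcal F_{b_n}(u')=b_n$, so $|b|=O(\epsilon)$.

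Since $|g_n|\le\Lambda r^2|b_m|$, we also have $|v|=O(\epsilon)$. Thus $\|\mathcal F(a,0,0)\|=O(\epsilon)$, and (8) gives the stated bound. Taking $\epsilon=0$ shows that every fixed point has the stated form. The converse follows from (3) and (8). ∎

## 6 Convergence and Lower Bounds

**Theorem 1.** *There is $C=C(N,L)$ such that, if $\kappa+C\delta<1$, every game in $\mathcal G(\delta,L,\kappa)$ has a unique fixed point, and it lies within $C\delta$ of $u^\star$. From any $u^0$, after $O(\log(2+\|u^0-u^\star\|/\delta))$ iterations, each further iteration multiplies the distance to the fixed point by at most $\kappa+C\delta$. If all externalities vanish, the fixed point is $u^\star$ and convergence is quadratic.*

*Proof.* Take $C\ge4C_1$, so that $C_1\delta\le1/4$. By (4), $\mathcal D$ maps $\mathcal B$ into itself, and outside $\mathcal B$ it at least halves the distance to $u^\star$. Lemma 3 and the contraction principle give the claims. ∎

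The next theorem shows that this rate cannot be improved, apart from the $O(\delta)$ term.

**Theorem 2.** *Let $0<\lambda<\kappa<1$. There are $L,c,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$, every $Q\ge1$, every $d\ge2Q+2$ and every deterministic algorithm making $Q$ queries, some game in $\mathcal G_0^d(\delta,L,\kappa)$ has a unique fixed point, at distance at least $c\delta\lambda^Q$ from the algorithm's output.*

*Proof.* Let $w_0,\dots,w_Q\in\mathbb R^d$ be orthonormal. Assign even indices to player 1 and odd indices to player 2, and let $I_n$ be player $n$'s set of indices. Put $y_l=w_l^\top\alpha_n$ for $l\in I_n$.

Choose a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on a neighborhood of $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $|\phi'|\le1+\theta$. Define

$$
G_n=-\sum_{l\in I_n}\lambda^{3l}\,S_\theta(\beta/\lambda^l)\,S_\theta(y_l/\lambda^l)\,\phi(y_{l-1}/\lambda^{l-1}), \tag{9}
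$$

where the last factor is $1$ for $l=0$.

*Admissibility.* The function $G_n$ is odd in $\beta$, and $H_n(0)=0$. Its derivatives of order at most two are bounded by geometric series.

For each $\beta$, the number of indices $l$ with $\beta/\lambda^l$ in the support of $S_\theta''$ is bounded in terms of $\lambda$ alone. Consider the third derivative in a unit direction $(\dot\alpha,\dot\beta)$. Terms with at least two derivatives in $\beta$ are bounded and occur only for those indices. Each remaining term is $O(\dot y_l^2+\dot y_{l-1}^2)$, with $\dot y_{-1}=0$, and $\sum_l\dot y_l^2\le1$. By polarization, we obtain a bound $\Lambda$ that depends only on $\lambda$ and $\theta$.

The coordinate of $\nabla_{\alpha_n}\partial_\beta G_n$ along $w_l$, for $l\in I_n$, is

$$
-\lambda^l\,S_\theta'(\beta/\lambda^l)\,S_\theta'(y_l/\lambda^l)\,\phi(y_{l-1}/\lambda^{l-1}).
$$

So this vector is $\lambda(1+\theta)$-Lipschitz in $\alpha_m$ and $O(\theta)$-Lipschitz in $\alpha_n$. By the count of indices above, it is also $O(\theta)$-Lipschitz in $\beta$. Fix $\theta$ so that $\mu=\lambda+O(\theta)<\kappa$. With $r=\delta/C$ and $\delta$ small, Lemma 4 places the game in the required class.

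*The fixed point.* The map $\alpha\mapsto\alpha-\xi(\alpha)$ is a $\mu$-contraction. Substitution shows that its fixed point is $\alpha_n=\sum_{l\in I_n}\lambda^lw_l$. By Lemma 5, $\mathcal D$ has a unique fixed point, whose coordinate with index $Q$ equals $r\lambda^Q$.

*Choice of the vectors.* Count the output as query $Q+1$. When query $i$ is made, choose $w_{i-1}$ orthogonal to the earlier $w_l$ and to its owner's first-stage inputs in queries $1,\dots,i$. This imposes at most $2Q+1$ linear conditions, so it is possible.

In the completed game, $y_l=0$ at query $i$ for all $l\ge i-1$. The terms of (9) with $l\ge i$ therefore vanish near that query. Its answer depends only on $w_0,\dots,w_{i-1}$, so the construction is consistent. At the output we have $y_Q=0$, and the error is at least $r\lambda^Q$. ∎

For $\kappa>1$ and small $\delta$, a fixed point still exists, by (4) and Brouwer's theorem. Finding one is intractable.

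**Theorem 3.** *Let $\kappa>1$. There are $L,c,\delta_0>0$ such that the following hold for every fixed $\delta\in(0,\delta_0]$ and $\epsilon=c\delta$.*

*(a) A randomized algorithm that finds an $\epsilon$-fixed point with probability at least $1/2$ on every game in $\mathcal G_0^d(\delta,L,\kappa)$ makes $2^{\Omega(d)}$ queries in the worst case.*

*(b) Finding an $\epsilon$-fixed point in these classes, with $d$ part of the input, is PPAD-hard. Here a game is given by a polynomial-time procedure that evaluates its costs, gradients and Hessians to any requested number of bits.*

*Proof.* Define $U(x)=\int_0^{|x|}S_{1/6}(t)\,dt$ on $\mathbb R^d$. It equals $|x|^2/2$ for $|x|\le6$. Its gradient is a multiple of $x$ with coefficient in $[0,1]$, and $|\nabla^2U|\le1$. Its derivatives of orders $0$ to $4$ are bounded independently of $d$.

Take $\Phi$ from Lemma 6, put $\Phi_1=\Phi$ and $\Phi_2=\nabla U$, and define

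$$
H_n=-(1-\theta)U(\alpha_n)-\theta\,\nabla U(\alpha_n)^\top\Phi_n(\alpha_m),\qquad G_n=S_\theta(\beta)H_n(\alpha).
$$

These functions are admissible, with $\Lambda$ depending only on $\theta$ and with $\mu=1+O(\theta)$. Fix a rational $\theta$ such that $\mu<\kappa$, and a rational $r\in[\delta/(2C),\delta/C]$. For small $\delta$, Lemma 4 places the game in the required class.

By (6),

$$
\xi_n=\alpha_n-(1-\theta)\nabla U(\alpha_n)-\theta\,\nabla^2U(\alpha_n)\Phi_n(\alpha_m).
$$

Consequently $|\xi_n|\ge\theta\big(|\alpha_n|-|\Phi_n(\alpha_m)|\big)$.

Choose $c$ so small that Lemma 5 gives $\|\xi(\alpha)\|\le\theta\rho/20$ at every $\epsilon$-fixed point, where $\alpha=a/r$. Then $|\alpha_1|\le5$. It follows that $\Phi_2(\alpha_1)=\alpha_1$ and $|\alpha_2|\le6$. In this region,

$$
\xi_1=\theta\big(\alpha_1-\Phi(\alpha_2)\big),\qquad \xi_2=\theta(\alpha_2-\alpha_1).
$$

Hence $|\alpha_2-\Phi(\alpha_2)|\le\rho/10$, and Lemma 6(c) produces an end. The costs can be evaluated in polynomial time from the circuits, which proves (b).

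For (a), a query to the game needs only the germ of $\Phi$ at $a_2/r$. An algorithm with $Q$ queries thus finds an end with $Q'\le6Q+6$ graph queries.

Let the graph be a uniformly random Hamiltonian path starting at $0$. The revealed edges divide the vertices into directed segments. Until the last vertex is queried, all orders of the segments not containing $0$ are equally likely, and there are at least $2^\ell-2Q'-1$ such segments. If this number is positive, the success probability is therefore at most

$$
\frac{Q'+1}{2^\ell-2Q'-1}.
$$

In either case, success with probability $1/2$ requires $Q'\ge2^\ell/4-1$. Take $\ell=\lfloor d/C_2\rfloor$. ∎

**Remark 1.** The accuracy in Theorem 3 has the largest possible order in $\delta$. By (4), the known point $u^\star=0$ is a $C_1\delta$-fixed point.

## 7 Consequences for Implementations

### 7.1 Computing Derivatives

A query reveals every derivative at the queried point. Higher-order automatic differentiation therefore does not avoid Theorems 2 and 3. In particular, they apply to Newton's method for $\mathcal F=0$ with the exact Jacobian.

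### 7.2 Regularization

Theorem 3 covers damping, line searches, trust regions, continuation and Levenberg–Marquardt shifts, provided the goal is a small unregularized step. A shift that stays positive in the limit can change the gains and hence the fixed points. Our theorems do not address those altered fixed points.

### 7.3 Computational Complexity

Under the hypotheses of Theorem 1, the number of iterations is bounded independently of $T$, so the total cost remains linear in the horizon. Above the threshold, three stages already give exponential query complexity. The lower bounds extend to more stages and players by adding decoupled inputs with quadratic costs.

## 8 Example

A polynomial game shows the mechanism without cutoffs. Player 1 chooses a scalar $a$, then player 2 chooses $b$, then player 1 chooses $v$. The costs are

$$
J_1=\tfrac12(a^2+b^2+e^2)+b,\qquad J_2=\tfrac12(a^2+b^2+e^2)+e,
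$$

where $e=v-bh(a)$, $h(a)=-pa-\mu a^2/2$ and $p\ne0$.

The unique OLNE and the unique FNE both play zero. At zero, $\partial\mathcal J/\partial u$ is triangular with unit diagonal, and each player's Hessian in its own inputs is the identity. Assumptions 1–3 of [1] therefore hold.

Solving the model as in (7), one iteration from $(a,0,0)$ gives

$$
a^+=a-\frac{a+h'(a)}{1+h'(a)^2}.
$$

From the equilibrium itself, the method moves to $a^+=p/(1+p^2)\neq0$. This contradicts [1, Theorem 1].

A fixed point must satisfy $e=0$, $b=0$ and $(1-\mu)a=p$. For $\mu=1$ there is none, which is possible because this example does not satisfy Assumption 1. Otherwise the fixed point has $\hat a=p/(1-\mu)$, and

$$
a^+-\hat a=\frac{\mu+h'(a)^2}{1+h'(a)^2}\,(a-\hat a).
$$

For $0<\mu<1$, this step retains at least a fraction $\mu$ of the error. For $\mu>1$, it increases the error.

## 9 Conclusion and Future Directions

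For weakly coupled games with linear dynamics, the complexity of DDP fixed points changes at $\kappa=1$. Below this value, the methods of [1] attain the best dimension-independent deterministic rate, up to $O(\delta)$. Above it, their fixed points require exponentially many queries, even when the exact equilibria are known.

The case $\kappa=1$ remains open, as does a randomized version of Theorem 2. It would also be useful to locate the threshold near a general linear-quadratic game.

## A Auxiliary Proofs

### A.1 Proof of Lemma 1

We have

$$
WR=I+X+X^\top+X^\top X+\sum_nP_nR^\top E_nR.
$$

The required condition is therefore

$$
X=-\mathcal L\Big(X^\top X+\sum_nP_nR^\top E_nR\Big). \tag{10}
$$

On the ball $\|X\|\le2N\delta\le1/10$, the right side has norm at most $1.41N\delta$. Its Lipschitz constant in $X$ is at most $6.2N\delta<1/2$. Hence (10) has a unique solution in that ball.

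The right side is $O(1)$-Lipschitz in $u$, so the solution is too. The bounds on $WR-I$ and on $W-I=X^\top+\sum_nP_nR^\top E_n$ follow by the triangle inequality.

Finally, $\sum_nP_nE_n=\partial\mathcal J/\partial u-I$. Expand $R=I+X$ in (10). Every other term is a product with at least two factors among $X$, $X^\top$ and the $E_n$. Each such factor has norm $O(\delta)$ and is $O(1)$-Lipschitz, so these terms are $O(\delta)$-Lipschitz. ∎

### A.2 Proof of Lemma 3

Translate so that $u^\star=0$, and put

$$
\zeta_n(u)=\big[\nabla J_n(u)-\psi_n-u\big]-E_n(u)u.
$$

The bracket vanishes at $0$ and is $\delta$-Lipschitz, so $\|\zeta_n\|\le2\delta\|u\|$. Assumption 2 and Taylor's formula also give $\|\zeta_n\|\le L\|u\|^2/2$.

Since $P_n\psi_n=0$, equation (3) becomes

$$
\mathcal D(u)=-W^{-1}\sum_nP_n\big(X^\top\psi_n+R^\top\zeta_n\big). \tag{11}
$$

This proves (4) and the quadratic bound.

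On $\mathcal B$, each $\zeta_n$ has norm $O(\delta)$ and is $O(\delta)$-Lipschitz. The sum in (11) has norm $O(\delta)$ and is $O(1)$-Lipschitz. The same two bounds hold for $W^{-1}-I$. By Lemma 1, $\mathcal D$ therefore differs by an $O(\delta)$-Lipschitz map from the map whose block $i$ is

$$
\sum_{j\succ i}\Big(\frac{\partial\mathcal J_j}{\partial u_i}(u)\Big)^{\!\top}\psi_{n(i),j}.
$$

That map is $\kappa$-Lipschitz by (2). ∎

### A.3 Proof of Lemma 4

Expanding (5) gives

$$
J_n=\tfrac12|u|^2+b_m+v_m-g_m+\omega,\qquad \omega=\sum_{i=1}^2\big(\tfrac12g_i^2-v_ig_i\big).
$$

For $l\le3$, derivatives of $g_i$ of order $l$ are $O(r^{3-l})$. Since $|v_i|\le2\sqrt r$ on the support of $g_i$, those of $\omega$ are $O(r^{7/2-l})$. There are six blocks, so $\|E_n\|=O(r)$ and $E_n$ is $O(1)$-Lipschitz.

Oddness and $H_n(0)=0$ show that $g_n$ and $\nabla g_n$ vanish at $u=0$. Thus $u^\star=0$, and $\psi_n$ equals $1$ in the blocks $b_m,v_m$ and vanishes elsewhere.

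Only two kinds of blocks now contribute to (2):

- The block in row $b_m$ and column $a_n$ is $-r\chi(v_n/\sqrt r)\nabla_{\alpha_n}\partial_\beta G_n$ plus a second derivative of $\omega$. Its Lipschitz constant is at most $\mu+O(\sqrt r)$.
- The nonconstant parts of the blocks in row $v_m$ come only from $\omega$, because $g_n$ does not depend on $v_m$. Their Lipschitz constants are $O(\sqrt r)$.

Hence (2) holds with $\mu+O(\sqrt r)$.

For small $r$ we have $\partial e_n/\partial v_n\ge1/2$, so $v_n\mapsto e_n$ is a bijection at every state. Also $e_m$ does not depend on $v_n$. At the last stage, the choice $e_n=0$ is therefore strictly dominant.

The remaining cost is $\frac12(|a|^2+|b|^2)+b_m$, so $b_n=0$ is strictly dominant at the middle stage. The remaining cost is then $\frac12|a|^2$, which gives $a_n=0$. The FNE is unique, and on its path $v=0$ because $G_n(\alpha,0)=0$. ∎

### A.4 Proof of Lemma 6

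**Code.** There are binary codes with $\ell$ message bits and length $q=O(\ell)$ that can be encoded, and decoded from a fixed positive fraction of errors, in polynomial time [16]. Represent the word of vertex $\sigma$ by a unit vector $w_\sigma\in\{\pm q^{-1/2}\}^q$.

A vector within $5\rho$ of $w_\sigma$ has at most $25\rho^2q$ wrong signs. For a small rational $\rho\le1/100$, it can therefore be decoded to $\sigma$. In particular, distinct words are more than $10\rho$ apart.

Add a vertex $*$ with $w_*=0$ and an edge $(*,0)$. We work in dimension $2+2q$. For larger $d$, let $\Phi$ ignore the extra coordinates and return zero in them.

**Curves.** Write $x=(z,y_1,y_2)$ with $z\in\mathbb R^2$, and call $y_1,y_2\in\mathbb R^q$ the registers. To each edge $(\sigma,\sigma')$ assign the curve

$$
\gamma(t)=\big(\sin t,\ 1-\cos t,\ y_1(t),\ y_2(t)\big),\qquad -3\rho\le t<2\pi-3\rho.
$$

Both registers start at $w_\sigma$. The first moves along the segment to $w_{\sigma'}$ during $[1,2]$, and the second does so during $[3,4]$.

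Also assign a weight $\eta(t)\in[0,1]$, equal to $1$ with two exceptions:

- If $\sigma$ has no predecessor, $\eta$ starts at $0$ and rises to $1$ during $[-2\rho,-\rho]$.
- If $\sigma'$ has no successor, $\eta$ falls to $0$ during $[5,6]$ and stays there.

All transitions use translated and rescaled halves of $\chi$.

Put $\tau(t)=(\cos t,\sin t,0,0)$. Then $|\gamma|<3$ and $\gamma^\top\tau=\sin t$. At each $t$, one register holds the tail's word on every curve, or one holds the head's word on every curve. Distinct edges have distinct tails and distinct heads, so their curves are more than $10\rho$ apart at equal $t$.

**The map.** For $z\ne(0,1)$, let $t$ be the parameter of the point nearest to $z$ on the circle $(\sin t,1-\cos t)$. For each edge, $\nu=x-\gamma(t)$ is then orthogonal to $\tau(t)$. The *tube* of the edge is the set where $|\nu|<4\rho$. The tubes are disjoint.

In a tube, put $s_1=\chi(|\nu|/(2\rho))$ and $s_2=\chi(|\nu|/\rho)$, and define

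$$
\Phi(x)=\eta\,\big[s_1(\gamma-\tau)+2s_2\tau\big].
$$

Outside the tubes, put $\Phi=0$.

This map is $C^3$ across $|\nu|=4\rho$. Where $t$ wraps around, consecutive edges have the same constant registers and weight $1$, while an unmatched curve has weight $0$. So $\Phi$ is $C^3$ there too.

Since $s_2>0$ implies $s_1=1$, we have $|2s_2-s_1|\le1$ and $|\Phi|\le4$. On the tubes, the derivatives of $t,\gamma,\tau,\eta$ have absolute bounds. The cutoffs vary only where $|\nu|\ge\rho$, and there the derivatives of $|\nu|$ have absolute bounds. This proves (a).

If $x$ is in the closure of a tube, one of its registers is within $5\rho$ of the word of an endpoint of that edge. Decode both registers, and query the resulting vertices and their neighbors. These queries, at most six in number, determine the germ of $\Phi$. This proves (b). The formula uses only fixed piecewise polynomials, square roots and trigonometric functions and their inverses, so it can be evaluated in polynomial time.

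**Displacement.** Let $V=x-\Phi(x)$. In a tube, with $s=\eta s_1$,

$$
V=\nu+(1-s)\gamma+(s-2\eta s_2)\tau.
$$

Call the part of the tube of $(*,0)$ with $|t|\le3\rho$ the *initial region*. It contains the ball $|x|\le\rho$. We show that $|V|\ge\rho/5$ in each of four cases.

*Case 1: $x$ is outside all tubes.* Then $|V|=|x|>\rho$.

*Case 2: $x$ is in the initial region.* The component of $\gamma$ orthogonal to $\tau$ has length $1-\cos t\le\rho/2$. If $|\nu|\ge\rho$, this gives $|V|\ge\rho/2$. Otherwise $s_1=s_2=1$, and

$$
V^\top\tau=(1-\eta)\sin t-\eta\le-\rho/2,
$$

because either $\eta=1$ or $t\le-\rho$.

*Case 3: $\eta=1$ and $|\nu|\le2\rho$.* Here $V=\nu+(1-2s_2)\tau$. Either $|\nu|\ge\rho$ or $s_2=1$, so $|V|\ge\rho$.

*Case 4: $\eta=1$, $|\nu|>2\rho$, and $x$ is outside the initial region.* Here $s_2=0$ and $V^\top\tau=(1-s)\sin t+s$.

If $\sin t\ge0$, then $|V|\ge s$. Also $|V|\ge|x|-|\Phi(x)|\ge\rho-4s$. Together these give $|V|\ge\rho/5$.

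If $\sin t<0$, some register of $\gamma$ has unit length. This always holds on the original edges, and it holds on $(*,0)$ because there $t>\pi$. Hence $|V|\ge1-s-4\rho$. Also $V^\top\tau\ge2s-1$. The first bound for $s\le3/4$ and the second for $s>3/4$ give $|V|\ge1/5$.

Consequently, $|V|<\rho/5$ is possible only at a tube point outside the initial region with $\eta<1$. The edge of that tube has either a head without a successor or a tail other than $*$ without a predecessor. That vertex is an end of the original graph, and the queries used for (b) find it. This proves (c). ∎
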